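# Exact Evaluation of the Spherical Kernel Estimate on a Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the exact evaluation of the density estimate with the spherical Epanechnikov kernel at all points of a cubic mesh. The dimension $d$ is fixed, the data are arbitrary fixed-point numbers, and factors polynomial in the word length are ignored. Suppose that there are as many mesh points as data points, and that a cube whose side is the smoothing factor holds $N$ mesh points. A randomized algorithm then takes expected time $N^{\lceil d/2\rceil/d}$ per mesh point. This exponent is $1/2$ in every even dimension. For $d\ge4$ it is below the exponent $(d-1)/(d+1)$ given by range searching, which tends to 1. We also give a structure for data that lie on the mesh, and prove that in high dimension no structure of the same size that only adds stored sums can match it.

**Index Terms**—Algorithms, complexity, data structure, density estimation, Fourier transform, range searching.

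## I. Introduction

For data $X_1,\dots,X_n\in\mathbb R^d$ and a smoothing factor $h>0$, the estimate with the spherical Epanechnikov kernel is

$$f_n(x)=\frac{c_d}{nh^{d+2}}\sum_{j=1}^n\bigl(h^2-\|x-X_j\|^2\bigr)_+,$$

where $c_d$ is a normalizing constant. Devroye and Machell [8] compared methods for evaluating $f_n$ exactly at many points. For $d>1$, they proposed to store the contribution of a *core* of buckets well inside the ball around $x$, and to visit the remaining *shell* point by point. When the ball holds about $N$ data points, they put the cost at $N^{(d-1)/d}$, so that the gain fades as $d$ grows. They end by pointing to a method of Postaire and Vasseur [15] for product kernels and evaluation points that form a mesh.

This leaves one combination open. *If the evaluation points form a mesh and the kernel is spherical, must the exponent still tend to 1?* We will see that it can be made to tend to $1/2$. With $d$ fixed and inputs of finite precision, we obtain the following.

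a) *Evaluation on a mesh.* For arbitrary data and a mesh with $n$ points, the expected time per point is $N^{\lceil d/2\rceil/d}$, up to a factor polynomial in the word length (Theorem 3.1).

b) *Data on a mesh.* There is an analogous structure in which the data lie on the mesh, and $x$ and $h$ are chosen after the setup (Theorem 4.1). Its analog for halfspaces has nearly linear storage and square-root evaluation time in every dimension (Theorem 4.2).

c) *The need for cancellation.* In high dimension, a structure that only adds stored sums, as the core and shell method does, cannot attain the bounds in b) (Theorem 4.3).

Binning followed by a fast Fourier transform [18] is quick but not exact. The exact algorithm of Langrené and Warin [12] needs a kernel supported on a box, and they note that it does not apply to the spherical kernel. The best exact bounds that we know for problem a) come from two general techniques.

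1. Range searching handles $N$ points and $N$ congruent balls in time $O(N^{2d/(d+1)+\epsilon})$; see [2] and the appendix of [1], and [6] for halfspaces. The exponent per point is $(d-1)/(d+1)$.
2. Splitting the coordinates into two groups turns the problem into a dominance product [13], a device that Williams [19] used for threshold circuits. For even $d$ the exponent per point is $(1+\omega)/4$, where $\omega\geq 2$ is the exponent of matrix multiplication. It is therefore at least $3/4$.

We improve on both for every $d\ge4$. For $d=2,3$, range searching remains faster. Some restriction on the evaluation points appears to be needed: under the strong exponential time hypothesis, finding the closest pair between two sets of $n$ points takes time $n^{2-o(1)}$ when $d\to\infty$ [17].

Our ingredients have precedents. Fourier summation with a local correction is standard [16]. Counting modulo a random number and then removing the false positives is used, for example, in [11]. We also rely on the nonuniform Fourier transform [3], [9] and on the two-list search of Horowitz and Sahni [10]. The step taken here is to make the kernel periodic in the *squared distance*. The frequencies are then one-dimensional, and the mesh makes each of them cheap to treat.

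We now fix the model. Throughout, $d\ge2$. The mesh is $\{0,\Delta,\dots,(m-1)\Delta\}^d$, and it has $l=m^d$ points. After a change of scale, $h$, $\Delta$ and all coordinates are integers of absolute value at most $2^b$, and $n,l\le2^b$. Time is measured on a random access machine with logarithmic cost. The symbol $\tilde O$ hides a factor $Cb^C$, where $C$ depends only upon $d$. To evaluate $f_n$ *exactly* is to compute the integer sum in its definition. Our algorithms use random bits but never err, and expected times refer to these bits only.

We write $I[\cdot]$ for an indicator, $\langle v\rangle$ for the distance from $v$ to the nearest integer, and $e(v)=\exp(2\pi\sqrt{-1}\,v)$. It suffices to compute *ball sums*

$$S(x)=\sum_j w_j\,I[\|x-X_j\|\le h]$$

with integer weights of $O(b)$ bits. Indeed, let $S_0,S_1,S_2$ correspond to the weights $1$, $X_j$ (one coordinate at a time) and $\|X_j\|^2$. Then the sum in $f_n(x)$ equals $(h^2-\|x\|^2)S_0+2x\cdot S_1-S_2$.

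As in [8], we distinguish *specific* structures, which are built for one $h$, from *open* ones, which are not. All proofs are in the Appendix.

## II. Replacing the Shell

### A. A Trigonometric Step

A point $X_j$ counts in $S(x)$ if and only if the odd integer $u=2h^2+1-2\|x-X_j\|^2$ is positive. We will replace $I[u>0]$ by a short trigonometric sum that is accurate outside a thin random set.

Let $\beta\ge3$ and $8\le M\le2^\beta$ be integers, and put $J=5\beta$ and $L=\beta M$. Draw $\theta$ uniformly from the multiples of $2^{-2\beta}$ in $[1,2)$, and set $\theta_i=2^{-i}\theta$. Define

$$P(u)=\frac12+\sum_{i=1}^{J}\sum_{k=1}^{2\beta L}\frac{\exp(-\pi k^2/4L^2)-\exp(-\pi k^2/L^2)}{\pi k}\,\sin(2\pi k\theta_iu)$$

and the *exceptional set*

$$W=\{u\in\mathbb Z:\ \langle\theta_iu-\tfrac12\rangle\le1/M\text{ for some }1\le i\le J\}.$$

We may write $P(u)=\sum_{t\in\mathcal F}\gamma_t\,e(tu)$. Here $|\gamma_t|\le1$, and $\mathcal F$ is a list of $1+20\beta^3M$ dyadic rationals with $O(\beta)$ bits each.

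**Property 2.1**

For every integer $u$ with $0<|u|\le2^\beta$, we have

a) $|P(u)-I[u>0]|\le2^{-\beta}$ whenever $u\notin W$;

b) $\Pr(u\in W)\le180\beta/M$;

c) $P(u)$ can be computed to within $2^{-\beta}$ in time $\beta^{O(1)}$.

Each inner sum in $P$ is a periodic train of narrow bumps. The bumps at the origin add up to the step, and all the others are concentrated in $W$. Since b) holds for *every* $u$, mesh points that lie on or very near a sphere do no harm. This is why we need no assumption on the data.

From now on $\beta$ is a large constant multiple of $b$. It is chosen so that all values of $|u|$ and $M$ below are at most $2^\beta$, and the absolute weights sum to at most $2^{\beta-4}$.

### B. Fourier Sums on a Box

The next fact is known [3], [9]. We include a short proof because we need high precision.

**Property 2.2**

Let $Z=\prod_{i=1}^k\{0,\dots,m_i-1\}$, where $k\le d+1$. Let $n$, $|Z|$ and the moduli of all coefficients be $2^{O(\beta)}$, and let all frequencies be dyadic rationals with $O(\beta)$ bits. The following can be done with any prescribed error $2^{-O(\beta)}$.

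a) Given coefficients $a_j$ and frequencies $\xi_j\in\mathbb R^k$, $1\le j\le n$, compute $\sum_ja_je(\xi_j\cdot z)$ for all $z\in Z$ in time $\tilde O(n+|Z|)$.

b) Given coefficients $a_z$, $z\in Z$, and after a setup in time $\tilde O(|Z|)$, compute $\sum_za_ze(\xi\cdot z)$ for any $\xi$ in time $\tilde O(1)$.

### C. Listing the Exceptional Points

**Property 2.3**

Let $u(z)=g_1(z_1)+\dots+g_d(z_d)$ on $\{0,\dots,R-1\}^d$, where the $g_i$ take integer values of $O(\beta)$ bits and can be computed in time $\tilde O(1)$. The points $z$ with $u(z)\in W$ can be listed in time $\tilde O(R^{\lceil d/2\rceil}+Q)$, where $Q$ is their number.

The exceptional points take the place of the shell. There are about $R^d/M$ of them on average, and the price for making them so few is a sum over about $M$ frequencies. The square root comes from balancing these two costs.

## III. A Specific Data Structure

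We tabulate $f_n$ on the mesh, after which an evaluation is a lookup. Put

$$R=\min(m,\lceil h/\Delta\rceil),\qquad Z=\{0,\dots,R-1\}^d .$$

Cover the mesh by disjoint *blocks* $B=x_B+\Delta Z$. Assign each $X_j$ to the blocks that meet the cube of side $2h$ centered at $X_j$, and let $n_B$ be the number of points assigned to $B$. For such a point and $z\in Z$, set

$$u_j(z)=2h^2+1-2\|x_B+\Delta z-X_j\|^2=a_j+y_j\cdot z-2\Delta^2\|z\|^2, \tag{1}$$

where $a_j=2h^2+1-2\|X_j-x_B\|^2$ and $y_j=4\Delta(X_j-x_B)$. The quadratic term does not depend upon $j$. Hence

$$\sum_jw_jP(u_j(z))=\sum_{t\in\mathcal F}\gamma_t\,e(-2t\Delta^2\|z\|^2)\sum_jw_je(ta_j)\,e(ty_j\cdot z). \tag{2}$$

Each block with $n_B\ge1$ is treated as follows.

*Step 1)* Set $M=8\bigl\lceil\sqrt{\min(n_B,R^d)}\,\bigr\rceil$ and draw $\theta$.

*Step 2)* Compute (2) for all $z\in Z$, to within $1/8$, with one application of Property 2.2 a) for each $t$.

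*Step 3)* For each $j$, list the $z$ with $u_j(z)\in W$ by Property 2.3. For each of them, add $w_j\bigl(I[u_j(z)>0]-P(u_j(z))\bigr)$ to the entry for $z$, using Property 2.1 c).

*Step 4)* Round every entry to the nearest integer.

**Theorem 3.1**

For all data and all $h$ in the model of Section I, the values of $S$, and hence of $f_n$, at all $l$ mesh points can be computed exactly in expected time

$$\tilde O\bigl(l+nR^{\lceil d/2\rceil}+\sqrt{nlR^d}\,\bigr).$$

To interpret the bound, let $N=nR^d/l$. If the mesh fills the unit cube in the original scale and $\Delta\le h\le1$, then $N$ is of the order of $nh^d$. The time per mesh point is

$$\tilde O(1+\sqrt N)\qquad\text{if $d$ is even and } l\ge n,\text{ or if $d$ is odd and } l\ge nR,$$

and it is $\tilde O(N^{\lceil d/2\rceil/d})$ in every dimension if $l=n$. For example, with $h$ of the usual order $n^{-1/(d+4)}$, $l=n$ and $d$ even, the whole table takes time $\tilde O(n^{1+2/(d+4)})$.

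*Important Remark:* The sum (2) involves heavy cancellation. Exactness is recovered because the answer is an integer and the working precision is high enough. The hidden power of $b$ is large and grows with $d$. Our results concern exponents, and we make no claim about speed at practical sample sizes.

## IV. Open Data Structures

We now exchange the roles of the two point sets. The data lie on the mesh, as binned or digitized data do, and they are given as an array of $l$ weights. The point $x$ and the radius $h$ arrive after the setup.

### A. Balls

Let $h_0$ be an upper bound for $h$, and put $R=\min(m,\lceil h_0/\Delta\rceil)$. Taking $R=m$ allows every $h$. In each block, place the weight $w_z$ of the point $x_B+\Delta z$ at position $(z,\|z\|^2)$ of the box $Z\times\{0,\dots,dR^2\}$, and put zeros elsewhere. Apply the setup of Property 2.2 b) to this array. We can then evaluate

$$\hat w(\xi,\zeta)=\sum_{z\in Z}w_z\,e(\xi\cdot z+\zeta\|z\|^2)$$

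at any $(\xi,\zeta)$ in time $\tilde O(1)$. Given $x$ and $h$, define $u(z)$, $a$ and $y$ as in (1), with $x$ in place of $X_j$. Then

$$\sum_zw_zP(u(z))=\sum_{t\in\mathcal F}\gamma_t\,e(ta)\,\hat w(ty,-2t\Delta^2). \tag{3}$$

We correct and round as in Steps 3 and 4.

**Theorem 4.1**

For data on the mesh, there is a structure with setup time and storage $\tilde O(lR^2)$ from which $S(x)$ and $f_n(x)$ can be computed exactly, for any $x$ and any $h\le h_0$, in expected time $\tilde O(R^{\lceil d/2\rceil})$.

### B. Halfspaces

Both the factor $R^2$ and the ceiling are caused by the quadratic term in (1). They disappear for linear boundaries.

**Theorem 4.2**

Let integer weights of $O(b)$ bits be placed on $\{0,\dots,m-1\}^d$. There is a structure with setup time and storage $\tilde O(l)$ that returns the total weight in any halfspace with integer coefficients of $O(b)$ bits, exactly and in expected time $\tilde O(\sqrt l)$.

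The bound for general point sets with linear storage is $O(l^{1-1/d})$ [14]. Theorem 4.2 has a smaller exponent for all $d\ge3$.

### C. Structures That Only Add

Consider one block $Z=\{0,\dots,R-1\}^d$, with $\Delta=1$ and $R\ge2$. An *additive structure* for a class of ranges is a family of $s$ nonempty subsets of $Z$ such that the intersection of $Z$ with any range in the class is a union of at most $q$ of them. Thus $s$ counts the stored sums and $q$ the terms in an evaluation. The core and shell method is of this type, with the cores and the single points as its subsets. So is a partition tree.

This is the semigroup model of range searching. The lower bounds in [4], [5], [7] are proved for random point sets and do not cover a mesh. We borrow from them the idea of counting points close to the boundary of a random range.

**Theorem 4.3**

There is a constant $c>0$, depending only upon $d$, for which the following holds.

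a) An additive structure for all balls, or for all halfspaces, satisfies

$$q\ge cR^{d-r-1}\min\bigl(1,(R^{d+r-1}/s)^{1/r}\bigr),\qquad r=1,\dots,d.$$

b) An additive structure for all balls of radius $R$ satisfies

$$q\ge cR^{d-r-1}\min\bigl(1,(R^{d+r-3}/s)^{1/(r-1)}\bigr),\qquad r=2,\dots,d.$$

Both statements remain true if only ranges whose parameters have $O(\log R)$ bits are considered.

## V. Comparison and Extensions

Table I compares the methods for evaluation on a mesh. The first row is the estimate made in [8] for random data.

**TABLE I**
Exponent of $N$ in the time per mesh point when $l=n$

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| Core and shell | .500 | .667 | .750 | .800 | .833 | .857 | .875 | .900 | 1 |
| Range searching | .333 | .500 | .600 | .667 | .714 | .750 | .778 | .818 | 1 |
| Theorem 3.1 | .500 | .667 | .500 | .600 | .500 | .571 | .500 | .500 | .500 |

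For data on the mesh, the general tradeoff between storage and time [1] gives the exponent $d-1-2/d$ of $R$ when a block is allowed storage $R^{d+2}$ and $h$ is fixed. Theorem 4.1 improves on this for $d\ge4$. Table II compares Theorems 4.1 and 4.2 with Theorem 4.3, in which we take $r=2$, $3$ and $1$, respectively.

**TABLE II**
One block with $b=O(\log R)$, powers of $\log R$ omitted

| Ranges | Storage | Our time | Additive lower bound | Polynomial gap for |
|---|---|---|---|---|
| All balls | $R^{d+2}$ | $R^{\lceil d/2\rceil}$ | $R^{d-7/2}$ | $d\ge8$ |
| Balls of radius $R$ | $R^{d+2}$ | $R^{\lceil d/2\rceil}$ | $R^{d-5}$ | $d\ge12$ |
| Halfspaces | $R^d$ | $R^{d/2}$ | $R^{d-2}$ | $d\ge5$ |

Theorems 3.1 and 4.1 extend to every kernel that vanishes outside the unit ball and is a constant multiple of a fixed integer polynomial on it, since $f_n$ is again a combination of boundedly many ball sums. The uniform and biweight kernels are examples. In Theorem 3.1, the ball sum may also use a different integer radius $h_j\le h$ for each $X_j$, because this changes only $a_j$ in (1).

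We have not shown that the exponent $1/2$ is optimal, and Theorem 4.3 concerns only the problem of Section IV. It would be interesting to remove the ceiling for odd $d$ and the factor $R^2$ in Theorem 4.1, and to beat range searching for $d=2,3$.

## Appendix with Proofs

### Proof of Property 2.1

Put $\eta=\exp(-\pi\beta^2)$, and define

$$\Phi(v)=\int_{-\infty}^v\exp(-\pi y^2)\,dy,\qquad\psi(v)=\Phi(2v)-\Phi(v).$$

For $v\ge0$ we have $1-\Phi(v)=\Phi(-v)\le\frac12\exp(-\pi v^2)$. Therefore $|\psi(v)|\le\frac12\exp(-\pi v^2)$ for all $v$. Since $L/M=\beta$, this gives

$$\sum_{k\in\mathbb Z:\ |v-k|\ge1/M}|\psi(L(v-k))|\le\sum_{p\ge0}\exp\bigl(-\pi(\beta+Lp)^2\bigr)\le2\eta. \tag{4}$$

The function $\psi$ is odd, and $\psi'$ has Fourier transform $\exp(-\pi\xi^2/4)-\exp(-\pi\xi^2)$. By Poisson summation,

$$\sum_{k\in\mathbb Z}\psi(L(v-k))=\sum_{k\ge1}\frac{\exp(-\pi k^2/4L^2)-\exp(-\pi k^2/L^2)}{\pi k}\sin(2\pi kv).$$

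The terms on the right with $k>2\beta L$ contribute at most

$$\frac1{2\pi\beta L}\int_{2\beta L}^\infty\exp(-\pi y^2/4L^2)\,dy\le\eta.$$

Writing $v_i=\theta_iu$, we obtain

$$\Bigl|P(u)-\frac12-\sum_{i=1}^J\sum_{k\in\mathbb Z}\psi(L(v_i-k))\Bigr|\le J\eta. \tag{5}$$

*Proof of A:* Let $u\notin W$. We claim that $|v_i-k|\ge1/M$ for all $1\le i\le J$ and all integers $k\ne0$. Suppose not, write $k=2^pk'$ with $k'$ odd, and put $i'=i+p+1$. Then $|v_{i'}-k'/2|<1/M\le1/8$, so that $|v_{i'}|>1/4$. But $|v_{i'}|<2^{\beta+1-i'}$, and so $i'<\beta+3\le J$. This places $u$ in $W$, a contradiction.

By (4) and (5), $P(u)$ is within $3J\eta$ of

$$\frac12+\sum_{i=1}^J\psi(Lv_i)=\frac12+\Phi(Lv_0)-\Phi(Lv_J),$$

where the sum telescopes because $2v_i=v_{i-1}$. Since $|Lv_0|\ge\beta$, we have $|\Phi(Lv_0)-I[u>0]|\le\eta$. Since $L\le2^{2\beta}$, we have $|\Phi(Lv_J)-\frac12|\le L|v_J|\le2^{1-2\beta}$. The total error is at most $(15\beta+1)\eta+2^{1-2\beta}\le2^{-\beta}$.

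*Proof of B:* We may obtain $\theta$ by rounding down a variable $\theta'$ that is uniform on $[1,2)$. Fix $i$ and put $y=2^{-i}u$. Then $|\theta y-\theta'y|\le2^{-\beta}\le1/M$. Thus $\langle\theta y-\frac12\rangle\le1/M$ implies

$$\langle\theta'y-\tfrac12\rangle\le2/M\le1/4.$$

This is impossible if $|y|<1/8$. Otherwise $\theta'y$ is uniform on an interval of length $|y|$, and the last event has probability at most $(4/M)(|y|+1)/|y|\le36/M$. Now sum over the $5\beta$ values of $i$.

*Proof of C:* In (5), keep for each $i$ only an integer $k$ nearest to $v_i$. By (4), the total error is at most $3J\eta\le2^{-\beta-1}$. It remains to compute $J$ values of $\psi$. If the argument exceeds $\beta$ in absolute value, we use 0. Otherwise, $O(\beta^2)$ terms of the power series of $\Phi$, in arithmetic with $O(\beta^2)$ bits, are enough. ∎

### Proof of Property 2.2

By enlarging $Z$, we may assume that each $m_i$ is a power of 2. Write $\xi_i=(\nu_i+\epsilon_i)/m_i$, where $\nu_i$ is an integer and $|\epsilon_i|\le1/2$. Let $\bar z_i=z_i/m_i\in[0,1)$. Replacing $e(\epsilon_i\bar z_i)$ by the first $D$ terms of its Taylor series causes an error of at most $\pi^D/D!$. For a suitable $D=O(\beta)$, we therefore have, to the required precision,

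$$e(\xi\cdot z)\approx\sum_{\alpha\in\{0,\dots,D-1\}^k}\frac{(2\pi\sqrt{-1}\,\epsilon)^\alpha}{\alpha!}\,\bar z^{\alpha}\,e(\nu\cdot\bar z).$$

The last factor depends only upon the residues of the $\nu_i$ modulo the $m_i$.

For a), treat each $\alpha$ in turn. Accumulate the numbers $a_j(2\pi\sqrt{-1}\,\epsilon_j)^\alpha/\alpha!$ in an array indexed by these residues, apply a fast Fourier transform, and multiply by $\bar z^\alpha$. Then sum over $\alpha$.

For b), store the discrete Fourier transform of $(a_z\bar z^\alpha)$ for each $\alpha$. An evaluation reads one entry from each of these $D^k$ tables.

A transform has $O(\beta)$ stages, and each stage magnifies the largest error by a bounded factor. All other sums have $2^{O(\beta)}$ terms of size $2^{O(\beta)}$. Fixed-point arithmetic with $O(\beta)$ bits is thus sufficient. ∎

### Proof of Property 2.3

Split $z=(z',z'')$ into $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ coordinates, so that $u(z)=u'(z')+u''(z'')$. For each $i\le J$, sort the fractional parts of the numbers $\theta_iu'(z')$. These are dyadic rationals and are computed exactly.

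For fixed $z''$, the condition $\langle\theta_iu(z)-\frac12\rangle\le1/M$ confines that fractional part to an arc of the circle. We find the ends of the arc by binary search and report the points between them. A point is reported at most $J$ times, and repetitions are removed by sorting. ∎

### Proof of Theorem 3.1

We first check exactness. Each $u_j(z)$ is odd, and hence nonzero. After Step 3, the contribution of $X_j$ to the entry for $z$ differs from $w_jI[u_j(z)>0]$ by at most $2^{-\beta}|w_j|$, apart from the error made in Step 2. This follows from Property 2.1 a) if $u_j(z)\notin W$, and from Property 2.1 c) otherwise. The total error is at most $1/16+1/8<1/2$. Points not assigned to $B$ contribute nothing to $S$ on $B$. Step 4 therefore returns $S(x_B+\Delta z)$, whatever the value of $\theta$.

Step 2 takes time $\tilde O(M(n_B+R^d))$. Each $u_j$ is a sum of functions of one coordinate, so Property 2.3 applies. By Property 2.1 b), Step 3 takes expected time $\tilde O(n_BR^{\lceil d/2\rceil}+n_BR^d/M)$. With our choice of $M$, the expected time for the block is

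$$\tilde O\bigl(n_BR^{\lceil d/2\rceil}+R^d\sqrt{n_B}\,\bigr).$$

There are $\lceil m/R\rceil^d\le2^dl/R^d$ blocks. Either there is only one block or $h\le R\Delta$, so each point is assigned to at most $3^d$ blocks. Hence $\sum_Bn_B\le3^dn$, and the Cauchy–Schwarz inequality gives

$$\sum_BR^d\sqrt{n_B}\le\sqrt{6^d\,nlR^d}.$$

Assigning the points and writing the table take time $\tilde O(n+l)$. ∎

### Proof of Theorem 4.1

Blocks that extend beyond the mesh are padded with zero weights. There are $O(l/R^d)$ blocks, and each uses a box with $O(R^{d+2})$ entries. Property 2.2 b) gives the bounds on setup time and storage.

A ball of radius at most $h_0$ meets at most $3^d$ blocks. For each of them, take $M=8\lceil R^{d/2}\rceil$ and draw $\theta$. The sum (3) is computed to within $1/8$ in time $\tilde O(M)$. By Properties 2.1 and 2.3, the exceptional points are listed and their contributions corrected in expected time $\tilde O(R^{\lceil d/2\rceil}+R^d/M)$. The error is below $1/2$, as in the previous proof, so rounding gives the exact sum over the block. For $f_n$, we keep $d+2$ such structures. ∎

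### Proof of Theorem 4.2

Use a single block. For the halfspace $y\cdot z\le a$, put $u(z)=2a+1-2y\cdot z$ and $M=8\lceil\sqrt l\,\rceil$. Then

$$\sum_zw_zP(u(z))=\sum_{t\in\mathcal F}\gamma_t\,e(t(2a+1))\sum_zw_z\,e(-2ty\cdot z).$$

Thus we need Property 2.2 b) only for the original array. For even $d$, we finish as in Theorem 4.1.

For odd $d$, let $p=\lceil\sqrt m\,\rceil$, and pad the array with zeros so that its middle coordinate takes $p^2\le4m$ values. Write that coordinate as $k'+pk''$ with $0\le k',k''<p$. Since $u$ is affine, we can place $k'$ in the first group of variables and $k''$ in the second, in the proof of Property 2.3. Both lists then have length $pm^{(d-1)/2}=O(\sqrt l)$, and the expected number of exceptional points is $\tilde O(\sqrt l)$. ∎

### Proof of Theorem 4.3

The constants below are positive and depend only upon $d$. Let $x$ be uniform on $[-R,2R]^d$. Put

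$$D_x(z)=\|z-x\|^2\ \text{ for balls},\qquad D_x(z)=\|z-x\|^2-\|z\|^2+dR^2\ \text{ for halfspaces}.$$

In both cases $0\le D_x(z)\le5dR^2$ on $Z$. For a threshold $\lambda$ and a width $\tau\in(0,1]$, consider the range and its boundary layer,

$$A=\{z\in Z:D_x(z)\le\lambda\},\qquad H=\{z\in A:D_x(z)\ge\lambda-\tau\}.$$

For a stored set $G$, define

$$\rho_G=\max_{z\in G}D_x(z),\qquad k_G=\#\{z\in G:D_x(z)\ge\rho_G-\tau\}.$$

These depend upon $x$ but not upon $\lambda$. If $G\subseteq A$ and $G$ meets $H$, then $\rho_G\le\lambda\le\rho_G+\tau$ and $|G\cap H|\le k_G$. Since $A$ is a union of at most $q$ stored sets, we have, for every $\kappa>0$,

$$|H|\le q\kappa+\sum_Gk_G\,I[k_G>\kappa]\,I[\rho_G\le\lambda\le\rho_G+\tau]. \tag{6}$$

*A bound for one stored set:* We will show that, with $\kappa=C_0R^{r-1}$,

$$E\bigl(k_G\,I[k_G>\kappa]\bigr)\le C_2\tau^r/\kappa\qquad\text{for every }G. \tag{7}$$

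Given $x$, let $Y$ be a random point of $G$ with probabilities proportional to $\exp(D_x(z)/\tau)$. Let $\mu(x)$ and $\Sigma(x)$ be its mean and covariance matrix. No point has probability above $3/k_G$. If $U$ is independent of $Y$ and uniform on $[-\frac12,\frac12]^d$, then $Y+U$ has density at most $3/k_G$ and covariance matrix at most $\mathrm{Id}+\Sigma$. By Markov's inequality, $Y+U$ lies with probability at least $1/2$ in the ellipsoid

$$\{y:(y-\mu)^{T}(\mathrm{Id}+\Sigma)^{-1}(y-\mu)\le2d\}.$$

The volume of this ellipsoid is a constant times $\det(\mathrm{Id}+\Sigma)^{1/2}$. Hence

$$k_G^2\le C_1\det(\mathrm{Id}+\Sigma)=C_1\sum_{\Lambda\subseteq\{1,\dots,d\}}\det\Sigma_\Lambda,$$

where the $\Sigma_\Lambda$ are the principal submatrices. Hadamard's inequality gives $\det\Sigma_\Lambda\le R^{2|\Lambda|}$. If we take $C_0^2=2^{d+1}C_1$, the terms with $|\Lambda|<r$ contribute at most $\kappa^2/2$. Therefore

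$$k_G^2\,I[k_G>\kappa]\le2C_1\sum_{|\Lambda|\ge r}\det\Sigma_\Lambda. \tag{8}$$

Up to normalization, the law of $Y$ depends upon $x$ only through the factor $\exp(-2x\cdot z/\tau)$. The Jacobian matrix of $\mu$ is thus $-(2/\tau)\Sigma$. Fix a nonempty $\Lambda$ and the coordinates of $x$ outside $\Lambda$. Since $Y$ always has support $G$, the matrix $\Sigma_\Lambda$ is either singular for all $x$ or positive definite for all $x$. In the second case, the map $x_\Lambda\mapsto\mu_\Lambda$ has a negative definite Jacobian matrix on a convex domain, and so is injective. Its image lies in $[0,R]^{\Lambda}$. In either case,

$$\int(2/\tau)^{|\Lambda|}\det\Sigma_\Lambda\,dx_\Lambda\le R^{|\Lambda|}.$$

It follows that $E(\det\Sigma_\Lambda)\le\tau^{|\Lambda|}$. Together with (8) and $\tau\le1$, this proves (7) with $C_2=2^{d+1}C_1$.

*Proof of A:* Let $\lambda$ be uniform on $[0,6dR^2]$ and independent of $x$, and put $p=\tau/(6dR^2)$. Then $E|H|=pR^d$. Given $x$, the last indicator in (6) has mean $p$. By (6) and (7),

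$$pR^d\le q\kappa+p\,sC_2\tau^r/\kappa.$$

Choose $\tau=\min\bigl(1,(\kappa R^d/(2C_2s))^{1/r}\bigr)$. The last term is then at most $pR^d/2$. Thus $q\ge pR^d/(2\kappa)$, which is the claim.

*Proof of B:* Take $\lambda=R^2$. A point $z$ belongs to $H$ when $x$ falls in the annulus with center $z$ and radii $\sqrt{R^2-\tau}$ and $R$. This annulus lies in $[-R,2R]^d$, so that $E|H|\ge c_0\tau R^{d-2}$. Dropping the last indicator in (6), we get

$$c_0\tau R^{d-2}\le q\kappa+sC_2\tau^r/\kappa.$$

Choose $\tau=\min\bigl(1,(c_0\kappa R^{d-2}/(2C_2s))^{1/(r-1)}\bigr)$. Then $q\ge c_0\tau R^{d-2}/(2\kappa)$, which is the claim.

*Finite precision:* Since $q\ge1$, we may assume that $R$ is large and that $\tau\ge R^{-d}$. Round the coordinates of $x$, and the radius or threshold, to multiples of $R^{-4d}$. This changes $A$ only if $|D_x(z)-\lambda|=O(R^{1-4d})$ for some $z\in Z$, an event of probability $O(R^{-3d})$. Outside this event, (6) holds for any structure that handles the rounded range. The event contributes $O(R^{-2d})$ to $E|H|$, which is negligible in comparison with $\tau R^{d-2}\ge R^{-2}$. Both bounds follow with a smaller $c$. ∎

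## References

[1] P. K. Agarwal, B. Aronov, E. Ezra, M. J. Katz, and M. Sharir, "Intersection queries for flat semi-algebraic objects in three dimensions and related problems," arXiv:2203.10241.

[2] P. K. Agarwal, J. Matoušek, and M. Sharir, "On range searching with semialgebraic sets II," *SIAM J. Comput.*, vol. 42, pp. 2039–2062, 2013.

[3] C. Anderson and M. D. Dahleh, "Rapid computation of the discrete Fourier transform," *SIAM J. Sci. Comput.*, vol. 17, pp. 913–919, 1996.

[4] S. Arya, D. M. Mount, and J. Xia, "Tight lower bounds for halfspace range searching," *Discrete Comput. Geom.*, vol. 47, pp. 711–730, 2012.

[5] H. Brönnimann, B. Chazelle, and J. Pach, "How hard is half-space range searching?" *Discrete Comput. Geom.*, vol. 10, pp. 143–155, 1993.

[6] T. M. Chan and D. W. Zheng, "Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees," arXiv:2111.03744.

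[7] B. Chazelle, "Lower bounds on the complexity of polytope range searching," *J. Amer. Math. Soc.*, vol. 2, pp. 637–666, 1989.

[8] L. Devroye and F. Machell, "Data structures in kernel density estimation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. PAMI-7, pp. 360–366, 1985.

[9] A. Dutt and V. Rokhlin, "Fast Fourier transforms for nonequispaced data," *SIAM J. Sci. Comput.*, vol. 14, pp. 1368–1393, 1993.

[10] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, vol. 21, pp. 277–292, 1974.

[11] S. Kasliwal, A. Polak, and P. Sharma, "3SUM in preprocessed universes: Faster and simpler," arXiv:2410.16784.

[12] N. Langrené and X. Warin, "Fast and stable multivariate kernel density estimation by fast sum updating," *J. Comput. Graph. Statist.*, vol. 28, pp. 596–608, 2019.

[13] J. Matoušek, "Computing dominances in $E^n$," *Inform. Process. Lett.*, vol. 38, pp. 277–278, 1991.

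[14] J. Matoušek, "Range searching with efficient hierarchical cuttings," *Discrete Comput. Geom.*, vol. 10, pp. 157–182, 1993.

[15] J. G. Postaire and C. Vasseur, "A fast algorithm for nonparametric probability density estimation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. PAMI-4, pp. 663–666, 1982.

[16] D. Potts and G. Steidl, "Fast summation at nonequispaced knots by NFFTs," *SIAM J. Sci. Comput.*, vol. 24, pp. 2013–2037, 2003.

[17] B. Saha, Y. Xu, and C. Ye, "Furthest pair requires quadratic time in superconstant dimension under SETH," arXiv:2606.25887.

[18] M. P. Wand, "Fast computation of multivariate kernel estimators," *J. Comput. Graph. Statist.*, vol. 3, pp. 433–445, 1994.

[19] R. Williams, "New algorithms and lower bounds for circuits with linear threshold gates," arXiv:1401.2444.
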